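# Testing monotonicity of regression from ranks: sharp constants and fast rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi(Y)=m(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and both the increasing link $\phi$ and the continuous error law are unknown. We construct one rank test of the hypothesis that $m$ is increasing, with guaranteed level in finite samples. For every error density with finite Fisher information, it detects localized interior violations down to a boundary given by that information. Under a moment condition on the log likelihood ratio, the constant in this boundary cannot be improved by a test that knows the link and the error law. For densities with a jump, cusp, pole or endpoint singularity of index $\gamma<2$, and Hölder regression functions of order $s\le1$, the same test attains the rate $(\log n/n)^{s/(\gamma s+1)}$. This is the known-error rate, up to at most the logarithm. For some of these densities, no test that is valid under stochastic monotonicity can improve on $n^{-s/(2s+1)}$. The test is defined by a feasibility problem, and no efficient algorithm is claimed.

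*AMS subject classifications.* Primary 62G08, 62G10; secondary 62G20.

*Key words and phrases.* Adaptive test, Fisher information, monotone regression, rank test, singular density, transformation model.

**1. Introduction.** Suppose that a response $Y$ and a real covariate $X$ satisfy

$$\phi(Y)=m(X)+\varepsilon, \tag{1.1}$$

where $\phi$ is strictly increasing and $\varepsilon$ is independent of $X$, with continuous distribution function $G$. None of $\phi$, $m$ and $G$ is known. Ghosal, Sen and van der Vaart (2000) tested whether $m$ is increasing by scanning a local Kendall tau. They pointed out that their test, which needs only the ranks of the responses, applies to the whole of (1.1). Its validity comes from a pathwise inequality: an increasing trend can only remove discordant pairs. We ask how much power has to be given up for this generality.

In Gaussian white noise, sharp constants for testing in the supremum norm are due to Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). The latter paper also treats monotonicity. Tests that adapt to the smoothness of $m$ were given by Baraud, Huet and Laurent (2005), Akakpo, Balabdaoui and Durot (2014) and Chetverikov (2019). Closest to the present work are the multiscale rank test of Dümbgen (2002) and the signed rank test of Rohde (2008) for a simple hypothesis. Both use scores fixed in advance, and Rohde proves a lower bound in terms of the Fisher information. Lee, Linton and Whang (2009) and Chetverikov, Wilhelm and Kim (2021) test the wider hypothesis that $Y$ is stochastically increasing in $X$. For location parameters, efficiency of ranks and adaptation to $G$ are classical; see Hájek and Šidák (1967) and Stone (1975). Singular densities permit faster rates; see Ibragimov and Has'minskii (1981), Drees, Neumeyer and Selk (2014) for boundary regression, and Compton and Valiant (2025) for adaptive location estimation.

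Two obstacles arise in (1.1). Unless the error density is log-concave, the efficient score is not monotone, so the pathwise inequality is lost. Also, residuals cannot be formed, because $\phi$ is unknown. A test with finite-sample level must moreover guard against arbitrarily irregular choices of $G$ and of the increasing function $m$.

We show that a single rank test nevertheless matches a statistician who knows $\phi$ and $G$, in two senses.

1. If $G$ has finite Fisher information $I$, a violation of any fixed shape on a short interior interval of length $h$ is detected once $nI$ times its squared $L_2$-distance from the increasing functions exceeds $(2+\epsilon)\log(1/h)$. Under a moment condition, the constant 2 is optimal even for known $\phi$ and $G$.
2. If $G$ has one of the singularities listed in Section 5, and $m$ is Hölder of order $s\le1$, the test attains the faster known-error rate, up to at most a logarithmic factor.

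For example, let $m$ be Lipschitz and let $G$ be a mixture of a normal and a uniform law. The test then attains the optimal rate $(\log n/n)^{1/2}$. Every test that is valid under stochastic monotonicity, including all the local Kendall tests, needs violations of order $n^{-1/3}$. The results are first-order asymptotics and do not cover global alternatives of size $n^{-1/2}$.

The replacement for the pathwise inequality is the fact that translations commute. Its use for identification goes back to Luce and Tukey (1964) and Levine (1970). Here it has to work for averages over unknown shifts, on an unknown scale, with probabilities known only up to sampling error. The test inverts a multiscale confidence set, in the manner of Davies and Kovac (2001). Counts in intervals are also the main tool of Compton and Valiant (2025).

Section 2 defines the test and Section 3 gives the commutation identity. Regular and singular errors are treated in Sections 4 and 5. Lower bounds are in Section 6, and two lemmas are proved in Section 7.

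**2. The test.** We observe $n$ independent copies of $(X,Y)$, where $X$ has a continuous distribution. Label them so that $X_1<\dots<X_n$. "Increasing" means nondecreasing. Fix a level $\alpha\in(0,1)$.

A *null array* is a sequence of distribution functions

$$F_i(y)=G_*(\phi_*(y)-\theta_i),\qquad \theta_1\le\dots\le\theta_n, \tag{2.1}$$

where $G_*$ is any continuous distribution function and $\phi_*$ is any increasing homeomorphism of $\mathbb R$. A *block* is a set $B$ of consecutive indices. Let $Q_B=|B|^{-1}\sum_{i\in B}F_i$, and let $\hat P_B$ be the empirical distribution function of $Y_i$, $i\in B$. A distribution function and its measure share a symbol.

We impose two requirements on the array. The first is that, for all blocks $B$ and all intervals $W$,

$$\big|\hat P_B(W)^{1/2}-Q_B(W)^{1/2}\big|\le\frac{\sqrt{\log(4n^5/\alpha)}+\sqrt2}{\sqrt{|B|}}. \tag{2.2}$$

For the second, number by $p=1,2,\dots$ all pairs $(w,S)$ in which $w=(w_1,\dots,w_r)$ is a rational vector of any length and $S$ is a polynomial on $[0,1]$ with rational coefficients and integral zero. For each power of two $M\le n$, put $B_k=\{(k-1)M+1,\dots,kM\}$ and

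$$x_{p,M}=\log\frac{4p^2\,n\log_2(2n)}{M\alpha}.$$

We require, for all $p$, $M$ and integers $0\le l\le n/M-r$, that

$$\sum_{k=1}^r w_k\sum_{i\in B_{l+k}}S\big(Q_{B_{l+k}}(Y_i)\big)\le\|w\|_2\|S\|_2\sqrt{2Mx_{p,M}}+\|w\|_\infty\|S\|_\infty x_{p,M}. \tag{2.3}$$

A null array satisfying (2.2) and (2.3) is called *admissible*. The test rejects if there is no admissible array.

THEOREM 2.1. *The test depends only on the ranks of the $X_i$ and the $Y_i$. In model (1.1) with $m$ increasing, it rejects with probability at most $\alpha$, for every $n$, $\phi$ and continuous $G$.*

PROOF. Two response vectors without ties and with the same ranks differ by an increasing homeomorphism, which carries admissible arrays to admissible arrays. This proves the first claim, and we may take $\phi$ to be the identity. Condition on the design. The true distribution functions $G(\cdot-m(X_i))$ form a null array. We show that it is admissible with probability at least $1-\alpha$.

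For a sum $N$ of independent indicators, Chernoff's bound gives $P(|\sqrt N-\sqrt{EN}|>\sqrt x)\le2e^{-x}$. For each $B$, cut the line into $|B|$ intervals of equal $Q_B$-mass. Apply the bound, with $x=\log(4n^5/\alpha)$, to all blocks and all unions of consecutive pieces. There are at most $n^4$ such counts. Any interval lies between two unions whose expected counts differ by at most 2. Hence (2.2) fails with probability at most $\alpha/(2n)$.

The left side of (2.3) is a sum of independent terms. It has mean zero, and the second moments of its terms add up to $M\|w\|_2^2\|S\|_2^2$. By Bernstein's inequality, each instance of (2.3) fails with probability at most $e^{-x_{p,M}}$. These probabilities add up to at most $\pi^2\alpha/24<\alpha/2$. □

In studying power we take $\phi$ to be the identity and $X$ uniform on $[0,1]$. A general design distribution $F_X$ reduces to this case when $m$ is replaced by $m\circ F_X^{-1}$. Fix a nondegenerate compact interval $T\subset(0,1)$. The uniform distance on $T$ from $m$ to the increasing functions is

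$$\Delta(m)=\tfrac12\sup\{m(x)-m(x'):x\le x',\ x,x'\in T\}.$$

For $0<s\le1$, let $\Sigma(s,L)$ be the class of functions on $[0,1]$ with $|m(x)-m(x')|\le L|x-x'|^s$. The symbol $\lesssim$ denotes inequality up to a constant factor.

Let $P_B$ be the average of $G(\cdot-m(X_i))$ over $B$. The proof of (2.2) for the true array did not use monotonicity. So, under any $m$, with probability tending to one every admissible array satisfies

$$\big|Q_B(W)^{1/2}-P_B(W)^{1/2}\big|\lesssim\sqrt{\log n/|B|}\qquad\text{for all }B,W. \tag{2.4}$$

**3. A commutation identity.** Fix a null array and disjoint blocks $B_k$, numbered from left to right. Write $Q_k$ for $Q_{B_k}$, and similarly $P_k$ and $\hat P_k$. Let $\nu_k$ be the empirical distribution of $\theta_i$, $i\in B_k$, and let $\Theta_k$ be the convex hull of its support.

On the scale $z=\phi_*(y)$ we have $Q_k=G_**\nu_k$. Therefore

$$Q_k*\nu_l=Q_l*\nu_k. \tag{3.1}$$

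Convolutions and translations by $\theta$-values always refer to this scale. A constant can be moved from the $\theta_i$ into $G_*$, so we may assume $0\in\Theta_k$ for any one $k$.

We record two elementary facts. If the index $p$ lies between $B_k$ and $B_l$, $k<l$, then $Q_k\ge F_p\ge Q_l$. Also, for all $k$ and $z$,

$$Q_k([z,z+t])\le\sup|F_p-F_q|\qquad\text{if }0\le t\le|\theta_q-\theta_p|, \tag{3.2}$$

because the same bound holds for $G_*$.

For $i<j$ put

$$D_{ij}(z)=Q_i((-\infty,z])-Q_j((-\infty,z]),\qquad u_{ij}=\int t\,d\nu_j(t)-\int t\,d\nu_i(t),$$

and let $\Theta_{ij}$ be the convex hull of $\Theta_i\cup\Theta_j$.

LEMMA 3.1. *Let $i<j$, $k<l$ and $u_{ij}\le u_{kl}$. There is $\lambda\in[0,1]$ such that, for every $z$,*

$$D_{ij}(z-t)=\lambda D_{kl}(z-t')\qquad\text{for some }t\in\Theta_{kl},\ t'\in\Theta_{ij}.$$

PROOF. The function $q_{ij}(t)=\nu_i((-\infty,t])-\nu_j((-\infty,t])$ is nonnegative, vanishes outside $\Theta_{ij}$ and has integral $u_{ij}$. Moreover $D_{ij}(z)=\int q_{ij}(z-v)\,dG_*(v)$. If $u_{ij}=0$, take $\lambda=0$. Otherwise, apply the mean value theorem for integrals to both sides of $D_{ij}*q_{kl}=D_{kl}*q_{ij}$. The functions $D_{ij}$ and $D_{kl}$ are continuous, so this gives the claim with $\lambda=u_{ij}/u_{kl}$. □

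**4. Errors with finite Fisher information.** In this section $G$ has an absolutely continuous density $g$ with $I=\int g'^2/g<\infty$. Nothing else is assumed about $G$.

Let $x_n\in T$, $\delta_n\to0$ and $h_n\le n^{-c}$ for some $c>0$. We consider regression functions such that, for some constants $c_n$,

$$\frac{m_n(x_n+h_nu)-c_n}{\delta_n}\to\psi(u)\qquad\text{uniformly on bounded sets}, \tag{4.1}$$

where $\psi$ is Riemann integrable on bounded intervals. Away from $x_n$, the function $m_n$ is arbitrary. For a bounded interval $U$, let $d_U(\psi)$ be the distance in $L_2(U)$ from $\psi$ to the increasing functions.

THEOREM 4.1. *Assume $I<\infty$ and (4.1). The power tends to one if, for some bounded interval $U$,*

$$\liminf_{n\to\infty}\frac{nh_n\delta_n^2\,I\,d_U^2(\psi)}{\log(1/h_n)}>2. \tag{4.2}$$

PROOF. Write $h,\delta$ for $h_n,\delta_n$ and take $c_n=0$. Let $M$ be a power of two with $M/(nh)\in(\epsilon'/2,\epsilon']$, where $\epsilon'$ is a small constant. By (4.2), $\log n\lesssim M\delta^2$. Renumber the blocks of size $M$ so that $B_0$ contains the design point nearest to $x_n$.

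With probability tending to one, the following hold:

- the bound (2.4);
- on bounded sets, the points $(X_i-x_n)/h$ differ by $o(1)$ from a grid of step $1/(nh)$;
- $\sup|\hat P_k-P_k|=o(\delta)$ for the blocks that meet $x_n+hU$.

The last statement holds because, by symmetrization, the supremum has conditional mean $O(M^{-1/2})$.

If the theorem fails, then for infinitely many $n$ we can fix a sample with these properties, together with an admissible array. We derive a contradiction, passing to subsequences freely. The rescaled blocks converge to consecutive cells of length $\ell=\lim M/(nh)$. Let $\psi_k$, $k\in\mathbb Z$, be the mean of $\psi$ over the $k$th cell.

*Step 1: a limit for the array.* The density $g$ is uniformly continuous and vanishes at infinity. Hence $g=J\circ G$ for a continuous function $J\ge0$ on $[0,1]$. For each $k$, uniformly on the line,

$$P_k=G-\delta\psi_k\,J\circ G+o(\delta).$$

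By (2.4), $|P_k(W)-Q_k(W)|/\delta\lesssim G(W)^{1/2}+o(1)$ for all intervals $W$. The Arzelà–Ascoli argument and a diagonal subsequence give continuous functions $a_k$ on $[0,1]$ such that, uniformly on the line,

$$Q_k=G-\delta\,a_k\circ G+o(\delta),\qquad k\in\mathbb Z. \tag{4.3}$$

The $a_k$ increase with $k$. Applying (2.4) to $r$ consecutive blocks gives

$$\Big\|\frac1r\sum_{k=l+1}^{l+r}(a_k-\psi_kJ)\Big\|_\infty\le\frac C{\sqrt r}, \tag{4.4}$$

with $C$ independent of $l$ and $r$.

*Step 2: the limit moves only in the direction $J$.* Apply Lemma 3.1 to the pairs $(k,k+1)$ and $(l,l+1)$, with $0\in\Theta_k$. The functions $F_p$ in these four blocks lie between two of the functions (4.3), so they differ by $O(\delta)$. By (3.2), the translations in the lemma change the value of $Q_k$, and hence that of $G$, by $O(\delta)$. In the limit, one of $a_{k+1}-a_k$ and $a_{l+1}-a_l$ is therefore a multiple of the other. It follows that $a_k=a_0+t_k\tilde J$ for some function $\tilde J\ge0$ and some increasing sequence $(t_k)$.

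Suppose that $(t_k)$ is not constant. Its mean over $1\le k\le r$ then exceeds its mean over $-r<k\le0$ by an amount that stays bounded away from zero as $r\to\infty$. Subtracting the corresponding two instances of (4.4) shows that $\tilde J$ is within $O(r^{-1/2})$ of the multiples of $J$. So it is such a multiple. In either case we obtain

$$a_k=a_0+t_kJ\qquad\text{with }(t_k)\text{ increasing}. \tag{4.5}$$

*Step 3: a violation of (2.3).* Consider the cells contained in $U$. Let $w$ be a rational vector indexed by them, with $\sum w_kt_k\le0$ for every increasing sequence $(t_k)$. In particular, $\sum w_k=0$. Integration by parts gives

$$\frac1M\sum_{i\in B_k}S(Q_k(Y_i))=\int(Q_k-\hat P_k)\,S'(Q_k)\,dQ_k=\delta\int_0^1(\psi_kJ-a_k)S'+o(\delta).$$

Also $\int JS'=\int SS_0$, where $S_0=-(g'/g)\circ G^{-1}$ has integral zero and $\|S_0\|_2^2=I$. If $\int SS_0>0$, then by (4.5) the left side of (2.3) is at least

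$$M\delta\Big\{\sum_kw_k\psi_k\int SS_0+o(1)\Big\}.$$

Take $S$ close to $S_0$ in $L_2$. Take $w$ close to the residual of the isotonic projection of $(\psi_k)$. This residual lies in the cone from which $w$ is drawn, and rational points are dense in that cone. As $\epsilon'\to0$, $\ell$ times its squared norm tends to $d_U^2(\psi)$, whatever the position of the grid. Thus, for any prescribed $\epsilon>0$, we can arrange that the left side of (2.3) is eventually at least

$$(1-\epsilon)\|w\|_2\|S\|_2\sqrt{M\,nh\delta^2I\,d_U^2(\psi)}.$$

The pair $(w,S)$ is fixed, so $x_{p,M}\sim\log(1/h)$. The last term of (2.3) is $o(M\delta)$. For small $\epsilon$, (4.2) now contradicts (2.3). □

The theorem yields an explicit constant on Hölder classes. Put

$$\rho_n=\Big\{\frac{(s+1)L^{1/s}}{2s^2}\,\frac{\log n}{nI}\Big\}^{s/(2s+1)}. \tag{4.6}$$

THEOREM 4.2. *Let $I<\infty$, $0<s\le1$ and $\epsilon>0$. If $m_n\in\Sigma(s,L)$ and $\Delta(m_n)\ge(1+\epsilon)\rho_n$, the power tends to one.*

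PROOF. Let $\delta=\rho_n$, $h=(\delta/L)^{1/s}$ and $\chi(u)=(1-|u|^s)_+$. Put $\kappa=\int\chi^2=4s^2/\{(s+1)(2s+1)\}$. Then $nh\delta^2I\kappa\sim2\log(1/h)$.

Choose $x_n<x_n'$ in $T$ with $m_n(x_n)-m_n(x_n')\ge2(1+\epsilon)\delta$. It suffices to argue along subsequences. We may thus assume that (4.1) holds at both points, with limits of Hölder constant one. By Theorem 4.1, it is enough to show that one of the limits has $d_U^2>\kappa$. Note that $d_U(\psi)\ge\int w\psi/\|w\|_2$ whenever $w$ is supported in $U$ and has nonpositive integral against every increasing function. Fix a large $R$.

Suppose first that $(x_n'-x_n)/h\to u_0\le2R$. The Hölder condition forces $u_0\ge2$. For $w=\chi-\chi(\cdot-u_0)$ we have $\int w\psi\ge2\kappa=\|w\|_2^2$, so $d_U^2(\psi)\ge2\kappa$.

Otherwise we may assume $x_n'-x_n>2Rh$. Let $\bar m$ and $\bar m'$ be the means of $m_n$ over $[x_n+h,x_n+Rh]$ and $[x_n'-Rh,x_n'-h]$. The blocks of design points in these two intervals satisfy $Q_B\ge Q_{B'}$. So, with probability tending to one, an admissible array can exist only if

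$$\sup_y\{G(y-\bar m')-G(y-\bar m)\}\lesssim\delta/\sqrt R+o(\delta).$$

For large $R$, this settles the case $\bar m-\bar m'\ge\epsilon\delta$.

In the remaining case, one of $m_n(x_n)-\bar m$ and $\bar m'-m_n(x_n')$ is at least $(1+\epsilon/2)\delta$. If it is the first, take $w=\chi-(R-1)^{-1}(\int\chi)1_{[1,R]}$. Then $\int w\psi\ge(1+\epsilon/2)\kappa$ and $\|w\|_2^2=\kappa+O(1/R)$, so $d_U^2(\psi)>\kappa$ for large $R$. If it is the second, use $-w(-u)$ at $x_n'$. □

**5. Singular error densities.** Let $H^2(t)=\int\{g^{1/2}(y-t)-g^{1/2}(y)\}^2dy$. We say that $G$ has a *singularity of index* $\gamma\in(0,2)$ if $H^2(t)=O(|t|^\gamma)$ and one of the following holds at some point, which we take to be 0.

(a) *Endpoint.* $G(0)=0$ and $G(y)\gtrsim y^\gamma$ for small $y>0$, or the same holds for the law of $-\varepsilon$.

(b) *Interior singularity.* The density is continuously differentiable in a punctured neighborhood of 0, and

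$$g(y)=c_0+(c_\pm+o(1))|y|^\beta,\qquad g'(y)=O(|y|^{\beta-1}),\qquad y\to0\pm,$$

with parameters as in one row of the table.

| Type | Exponent | Constants | Index $\gamma$ |
|---|---|---|---|
| Pole | $-1<\beta<0$ | $c_0=0$, $c_\pm>0$ | $1+\beta$ |
| Jump | $\beta=0$ | $c_0=0$, $c_\pm>0$, $c_+\ne c_-$ | $1$ |
| Cusp | $0<\beta<1/2$ | $c_0>0$, $(c_+,c_-)\ne(0,0)$ | $1+2\beta$ |

THEOREM 5.1. *Suppose that $G$ has a singularity of index $\gamma$, and let $0<s\le1$. If $m_n\in\Sigma(s,L)$ and*

$$\Delta(m_n)\big/(\log n/n)^{s/(\gamma s+1)}\to\infty,$$

*then the power tends to one.*

The idea is that, by Lemma 3.1, a visible singularity must stay at a fixed quantile of $G_*$, and the quantiles of a null array cannot descend. The difficulty is that the $\theta_i$ might vary so quickly that the translations in the lemma hide the singularity. Lemmas 5.1 and 5.2 exclude this. We first fix the setting in which they are stated.

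Choose sequences $\delta$, $A\to\infty$ and $M$ such that

$$A\delta\le\Delta(m_n),\qquad A\delta\to0,\qquad M\delta^\gamma/\log n\to\infty,\qquad M/n=o(\delta^{1/s}).$$

Put $\omega=\delta^{\gamma/2}$. Cut the indices into blocks of size $M$, ignoring any remainder. Let $e_k$ be the value of $m_n$ at the first design point of $B_k$. With probability tending to one, (2.4) holds and any $2M$ consecutive spacings of the design have total length $O(M/n)$. Then $m_n$ varies by $o(\delta)$ over any bounded number of consecutive blocks.

Suppose that, for infinitely many $n$, such a sample has an admissible array. By (2.4), uniformly in $k$ and in intervals $W$ of the $z$-scale,

$$Q_k(W)^{1/2}=G(\phi_*^{-1}(W)-e_k)^{1/2}+o(\omega). \tag{5.1}$$

In case (a) this is already impossible. Take $k<l$ with $e_k-e_l\ge\delta$. At $y=e_k$, the distribution function $Q_k$ is $o(\omega^2)$, while $Q_l\gtrsim\omega^2$. This contradicts $Q_k\ge Q_l$. An upper endpoint is treated in the same way.

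From now on assume (b), and use the first and last blocks only as bounds for their neighbors. Since $Q_{k-1}\ge F_p\ge Q_{k+1}$,

$$\sup_y|F_p(y)-G(y-e_k)|=o(1)\qquad\text{uniformly in }k\text{ and }p\in B_k. \tag{5.2}$$

Put $\beta_+=\max(\beta,0)$ and $\mu=\delta^{1+\beta-\beta_+}$. Then $\omega^2\le\mu$ and $\omega\sqrt\mu=\delta^{1+\beta}$. Let $f(y)=c_\pm|y|^\beta$, according to the sign of $y$. Let $\Lambda$ be the measure with density $f$ if $\beta\le0$, and with density $c_0$ if $\beta>0$. It gives positive mass to nondegenerate intervals and infinite mass to half-lines.

Given a *base block* $i$, write

$$z(y)=\phi_*(e_i+\delta y),\qquad\langle Z\rangle=[z(-Z),z(Z)].$$

Call an interval $W$ *local* if $\phi_*^{-1}(W)$ lies within $o(1)$ of $e_i$. For fixed $Z$, the interval $\langle Z\rangle\pm t$ is local, uniformly over $t\in\Theta_l-\Theta_k$ with $|e_k-e_l|\le2A\delta$. This follows from (3.2), (5.1) and (5.2), because $G$ is strictly increasing near 0.

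Let $j$ be a block with $(e_j-e_i)/\delta\to b$, $|b|\le1$, and put $\Gamma=(Q_j-Q_i)/\delta^{1+\beta}$. We need three consequences of (5.1). First, for $W=[z(y_1),z(y_2)]$ with $y_1,y_2$ bounded,

$$\frac{Q_i(W)}\mu=\Lambda([y_1,y_2])+o(1),\qquad\Gamma(W)=\int_{y_1}^{y_2}\{f(y-b)-f(y)\}\,dy+o(1). \tag{5.3}$$

Second, $|Q_j(W)^{1/2}-Q_i(W)^{1/2}|\lesssim\omega$ for every interval $W$, so that

$$|\Gamma(W)|\lesssim\{1+Q_i(W)/\mu\}^{1/2}. \tag{5.4}$$

Third, if $W$ is local and disjoint from $\langle Z\rangle$, then uniformly in $Z\ge3$,

$$|\Gamma(W)|\lesssim(Z^{-1/2}+o(1))\{1+Q_i(W)/\mu\}. \tag{5.5}$$

Indeed, $|g'/g|\lesssim|y|^{\beta_+-1}$ near 0. At distance at least $Z\delta$ from the singularity, a shift by $e_j-e_i$ therefore changes $g$ by a relative amount $O(\delta^{\beta_+}Z^{-1/2})$.

Now take as base a block for which such a $j$ exists with $b=1$ or $b=-1$. For constants $\eta\in(0,1/2)$ and $Z^*\ge2$, put

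$$\sigma=\min\{z(y+\eta)-z(y):-Z^*\le y\le Z^*-\eta\}.$$

Call block $k$ *narrow* if $\Theta_k$ has length at most $\sigma$, and *wide* otherwise.

LEMMA 5.1. *There are a constant $\eta$ and a function $K(Z)\ge Z$, depending only on $G$, with the following property. Fix $Z^*$ and $1\le Z\le Z^*-1$. For large $n$, whenever $k$ is narrow and $|e_k-e_l|\le2\eta\delta$,*

$$\langle Z\rangle-t\subset\langle K(Z)\rangle\qquad\text{for some }t\in\Theta_l-\Theta_k.$$

LEMMA 5.2. *Take this $\eta$ and fix $Z^*\ge K(K(1))+1$. There is an integer $R$ such that, for large $n$, any $R$ consecutive blocks to the right of $\frac12\inf T$ include a narrow one.*

PROOF OF THEOREM 5.1. By continuity, $T$ contains four points, in increasing order, at which $m_n$ takes values of the form

$$v,\qquad v-\eta\delta,\qquad v-A\delta,\qquad v-(A+\eta)\delta.$$

Call the nearest blocks $1,2,3,4$. Suppose first that $u_{12}\le u_{34}$, and take block 1 as base. A block with $b=-1$ exists, again by continuity.

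Let $\tau$ be the larger of the lengths of $\Theta_{12}$ and $\Theta_{34}$. By Lemma 5.2, each of the two pairs lies between narrow blocks $k<l$ with $|e_k-e_l|\le2\eta\delta$. Applying Lemma 5.1 to both $(k,l)$ and $(l,k)$ gives

$$\langle Z\rangle+[-\tau,\tau]\subset\langle K(Z)\rangle. \tag{5.6}$$

We use (5.6) for finitely many values of $Z$, all determined by the function $K$. Choose $Z^*$ large enough for all of them.

Assume $0\in\Theta_1$ and pick $\theta^*\in\Theta_3$, so that $\theta^*\ge0$. Lemma 3.1 at the point $\zeta+\theta^*$ gives, for every $\zeta$,

$$D_{12}(\zeta')=\lambda D_{34}(\zeta''+\theta^*),\qquad|\zeta'-\zeta|\le\tau,\quad|\zeta''-\zeta|\le\tau. \tag{5.7}$$

We compare (5.7) at two points $\zeta_1=z(y_1)$ and $\zeta_2=z(y_2)$. Write $\zeta_1'=z(y_1')$ and $\zeta_2'=z(y_2')$. Take $y_1=K(2)+1$, so that $y_1'\in[2,K(y_1)]$ by (5.6).

If $\beta=0$, take $y_2=-y_1$, so that $y_2'\in[-K(y_1),-2]$. If $\beta\ne0$ and $c_+\ne0$, take $y_2=K(K(y_1)+2)+1$, so that $y_2'\in[K(y_1)+2,K(y_2)]$. If $c_+=0$, reverse the signs of both points in the last choice. In each case, (5.3) with $b=-\eta$ gives

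$$\frac{|D_{12}(\zeta_2')-D_{12}(\zeta_1')|}{\delta^{1+\beta}}=\Big|\int_{y_2'}^{y_2'+\eta}f-\int_{y_1'}^{y_1'+\eta}f\Big|+o(1)\ge c>0. \tag{5.8}$$

The corresponding difference on the right of (5.7) is $\pm\lambda(Q_3-Q_4)(W+\theta^*)$, where $W$ is the interval between $\zeta_1''$ and $\zeta_2''$. By (5.6), $W\subset\langle Z'\rangle$ for a constant $Z'$, and

$$Q_3(W+\theta^*)\le G_*(W+[-\tau,\tau])\le Q_1(W+[-2\tau,2\tau])=O(\mu).$$

The interval $W+\theta^*$ is local. Because $\theta^*\ge0$, it lies above $z(-Z')$. On the original scale it is therefore at distance at least $(A-Z'-1)\delta$ from $e_3$. Now apply (5.5) to blocks 3 and 4, with block 3 as base. Since $A\to\infty$, the difference is $o(\delta^{1+\beta})$. This contradicts (5.8).

If $u_{34}<u_{12}$, exchange the roles of the pairs. Block 3 is then the base, a block with $b=1$ exists, and $\theta^*\in\Theta_1$ is nonpositive. The interval $W+\theta^*$ lies below $z(Z')$, hence far below $e_1$, and the same contradiction follows. □

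**6. Lower bounds.** We first consider tests that know $\phi$ and $G$. Put $\ell_t=\log\{g(\varepsilon)/g(\varepsilon+t)\}$. We use the following conditions, as $t\to0$:

$$E\ell_t=(I/2+o(1))t^2,\qquad E\ell_t^2=O(t^2); \tag{6.1}$$

$$E\ell_t+E\ell_t^2=O(|t|^\gamma). \tag{6.2}$$

Condition (6.1) holds for normal, logistic and Student densities. Condition (6.2) holds with $\gamma=1$ for a mixture of a normal and a uniform density. The proof below is the usual mixture argument, as in Dümbgen and Spokoiny (2001) and Rohde (2008).

THEOREM 6.1. *Fix $G$, and take any sequence of tests having level $\alpha$ over all increasing $m$ for this $G$. In each of the following cases there is a sequence $m_n$ of the stated kind against which the power is at most $\alpha+o(1)$.*

(i) *Assume (6.1). Let $\psi$ be continuous on a compact interval $U$, let $h_n,\delta_n\to0$, and let the upper limit of the ratio in (4.2) be less than 2. Then $m_n$ can be taken to satisfy (4.1), with a limit equal to $\psi$ on $U$.*

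(ii) *Assume (6.1) and let $0<\epsilon<1$. Then $m_n$ can be taken in $\Sigma(s,L)$, with $\Delta(m_n)\ge(1-\epsilon)\rho_n$.*

(iii) *Assume either that $H^2(t)=O(|t|^\gamma)$ and $\delta_n=o(n^{-s/(\gamma s+1)})$, or that (6.2) holds and $\delta_n=o((\log n/n)^{s/(\gamma s+1)})$. Then $m_n$ can be taken in $\Sigma(s,L)$, with $\Delta(m_n)\ge\delta_n$.*

PROOF. Let $m^0$ be increasing. Let $m^1,\dots,m^N$, where $N\to\infty$, differ from it by disjointly supported translates of one function, and let $L_j$ be the likelihood ratios. Suppose that, for some $c>0$,

$$P_{m^j}(L_j\le N^{1-c})\to1. \tag{6.3}$$

Under $m^0$ and given the design, the variables $L_j1\{L_j\le N^{1-c}\}$ are independent. Their average has conditional variance at most $N^{-c}$ and conditional mean at most one. Its expectation tends to one. So the average tends to one in probability, and the mean acceptance probability under the $m^j$ is at least $1-\alpha-o(1)$.

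For (i), let $\psi_0$ be the isotonic projection of $\psi$ on $U$, and put $q=|U|+1$. Extend $\psi_0$ to an increasing function on $\mathbb R$ for which $\psi_0(u+q)-\psi_0(u)$ is constant. With $w=(\psi-\psi_0)1_U$, take

$$m^0(x)=\delta_n\psi_0(x/h_n),\qquad m^j(x)=m^0(x)+\delta_nw(x/h_n-jq),\qquad jqh_n\in T.$$

Here $N$ is of order $1/h_n$. Under $m^j$, the mean of $\log L_j$ is $(\frac12+o(1))nh_n\delta_n^2Id_U^2(\psi)$, and its variance is at most of the same order. Chebyshev's inequality gives (6.3).

For (ii), take $m^0=0$ and $h=(\rho_n/L)^{1/s}$. Add a bump $(1-\epsilon)\rho_n\chi((x-x_j)/h)$ at one of order $1/h$ disjoint positions in the left third of $T$. Subtract another, positioned independently, in the right third. For large $n$, the resulting functions are of the required kind. Each of the two families of bumps satisfies (6.3). The likelihood ratio of the mixture is the product of the two averages, so the same conclusion follows.

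For (iii), take $m^0=0$ and bumps $2\delta_n\chi((x-x_j)/h)$ with $h=(2\delta_n/L)^{1/s}$. Under the first assumption a single bump suffices, because the squared Hellinger distance between the two laws of the sample is $O(nh\delta_n^\gamma)=o(1)$. Under the second, $\log L_j$ has mean and variance $o(\log n)$, while $\log N\gtrsim\log n$. Hence (6.3) holds. □

The last result shows that the fast rates can require the structure of (1.1). Call a family of continuous conditional distribution functions *stochastically increasing* if $F(y\mid x)$ is decreasing in $x$ for every $y$. Put $\varepsilon_i=F(Y_i\mid X_i)$. These variables are uniform and independent of the design, and any pair that is discordant for the $Y_i$ is also discordant for the $\varepsilon_i$. So every test in the class (2.6) of Ghosal, Sen and van der Vaart (2000), calibrated at constant $m$, keeps its level over all such families.

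THEOREM 6.2. *Let $g=(1-p)g_0+pg_1$, $0<p<1$, where $g_0$ is a positive density with finite Fisher information and $g_1$ is a bounded density with compact support. Let $0<s\le1$ and $\delta_n=o(n^{-s/(2s+1)})$. Any sequence of tests with level $\alpha+o(1)$, uniformly over stochastically increasing families, has power at most $\alpha+o(1)$ against some $m_n\in\Sigma(s,L)$ with $\Delta(m_n)\ge\delta_n$.*

PROOF. Let $\psi$ and $\tilde\psi$ be continuous, linear on $[0,1]$ and on $[1,2]$, and constant on either side of $[0,2]$. At $0,1,2$, give them the values $0,-2,2C$ and $0,2C,2C$, respectively. Fix $x_0$ in the interior of $T$. Put $m_n(x)=\delta_n\psi((x-x_0)/h)$, and define $\tilde m_n$ from $\tilde\psi$ in the same way. If $h$ is a large multiple of $\delta_n^{1/s}$, then $m_n$ is of the required kind.

With $G_0$ and $G_1$ the distribution functions of $g_0$ and $g_1$, consider

$$F(y\mid x)=(1-p)G_0(y-\tilde m_n(x))+pG_1(y-m_n(x)).$$

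Where $m_n$ decreases, the derivative in $x$ is a positive multiple of

$$pg_1(y-m_n(x))-C(1-p)g_0(y-\tilde m_n(x)).$$

This is nonpositive for a large constant $C$ and large $n$. Elsewhere both $m_n$ and $\tilde m_n$ increase. The family is therefore stochastically increasing.

It agrees with the alternative outside $[x_0,x_0+2h]$. Inside that interval, the squared Hellinger distance between the conditional laws is $O(\delta_n^2)$, by convexity and the finite information of $g_0$. Since $nh\delta_n^2\to0$, the two laws of the sample merge in total variation. □

**7. Proof of Lemmas 5.1 and 5.2.** Combine (3.1), (5.1) and the triangle inequality in $L_2(\nu_{i'})$. For all blocks $i',k,l$ and all intervals $W$, this gives

$$\big|(Q_{i'}*\nu_k)(W)^{1/2}-(Q_{i'}*\nu_l)(W)^{1/2}\big|\le H(e_k-e_l)+o(\omega). \tag{7.1}$$

PROOF OF LEMMA 5.1. Let $i$ be the base block, and let $j$ and $\Gamma$ correspond to $b=\pm1$. The function $f(y-b)-f(y)$ does not vanish identically between 0 and $b$. So there is a subinterval of $[-1,1]$ over which its integral has modulus $a>0$. Let $W_0$ be the image of this subinterval under $z(\cdot)$.

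Assume $0\in\Theta_k$. Since $k$ is narrow, $z(y)-t\in[z(y-\eta),z(y+\eta)]$ for $t\in\Theta_k$ and $|y|\le Z^*-1$. By (5.3), for small $\eta$ and large $n$,

$$|(\Gamma*\nu_k)(W_0)|\ge3a/4,\qquad(Q_{i'}*\nu_k)(\langle Z\rangle)=O(\mu),\quad i'\in\{i,j\}.$$

The right side of (7.1) is $O(\eta^{\gamma/2}\omega)$. We can therefore fix $\eta$, depending only on $G$, such that

$$\int|\Gamma(W_0-t)|\,d\nu_l(t)\ge a/2,\qquad\int Q_i(\langle Z\rangle-t)\,d\nu_l(t)\le C_Z\mu. \tag{7.2}$$

Here $C_Z$ depends only on $G$ and $Z$.

Let $E$ be the set of $t\in\Theta_l$ for which $W_0-t$ meets $\langle K_0\rangle$. All the intervals $W_0-t$ are local. By (5.5) and the second bound in (7.2) with $Z=1$, the complement of $E$ contributes $O(K_0^{-1/2})+o(1)$ to the first integral. Fix $K_0$ so that this is below $a/4$. By (5.4) and the Cauchy–Schwarz inequality, $E$ contributes $O(\nu_l(E)^{1/2})$. Hence $\nu_l(E)\ge c$, where $c>0$ depends only on $G$.

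Markov's inequality now gives a point $t\in E$ with $Q_i(\langle Z\rangle-t)\le2C_Z\mu/c$. Choose $K(Z)\ge Z$ so that both $[K_0,K(Z)]$ and $[-K(Z),-K_0]$ have $\Lambda$-mass greater than $2C_Z/c$. By (5.3), the interval $\langle Z\rangle-t$ cannot contain the image of either one. Since it meets $\langle K_0\rangle$, it lies in $\langle K(Z)\rangle$. □

PROOF OF LEMMA 5.2. Let $V\subset\langle Z^*\rangle$ be an interval attaining the minimum that defines $\sigma$. It has length $\sigma$, and $Q_i(V)\ge c\mu$ by (5.3). Constants may now depend on $Z^*$.

*Step 1: there is a narrow block to the left of $\frac12\inf T$.* For some $p\in B_i$, the interval $V'=V-\theta_p$ has $G_*(V')\ge c\mu$. By (5.2), the distribution function $G_*$ equals $G(0)+o(1)$ on $V'$.

For any block $l$, put $W_l=V'+\Theta_l$. Then $Q_l(W_l)\ge c\mu$. Applying (5.2) at the two endpoints shows that $\phi_*^{-1}(W_l)$ lies within $o(1)$ of $e_l$. Near 0, an interval of length $x$ has $G$-mass $O(x^{1+\beta-\beta_+})$. By (5.1), the length of $\phi_*^{-1}(W_l)$ is therefore at least a constant times $\delta$.

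Suppose that all blocks to the left of $\frac12\inf T$ are wide. Then the intervals $W_l$, taken for every second one of these blocks, are disjoint. Their preimages have total length $\gtrsim n\delta/M$, which tends to infinity because $s\le1$. But these preimages all lie within $o(1)$ of the range of $m_n$, whose length is at most $L$. This is a contradiction.

*Step 2: a narrow block is followed by another within $R$ steps.* Suppose that $k$ is narrow and that $k+1,\dots,k+R$ are wide. Put $\tau=\min\Theta_{k+R}-\max\Theta_k$ and pick $z_0\in V$.

For $k+2\le l\le k+R-3$, the interval $V+\Theta_l-\Theta_k$ lies in $[z_0,z_0+\tau]$. Taken for every third $l$, these intervals are disjoint. Since $e_l-e_k=o(\delta)$, (7.1) gives

$$\begin{aligned}Q_i(V+\Theta_l-\Theta_k)^{1/2}&\ge(Q_i*\nu_k)(V+\Theta_l)^{1/2}\\&\ge(Q_i*\nu_l)(V+\Theta_l)^{1/2}-o(\omega)\ge Q_i(V)^{1/2}-o(\omega).\end{aligned}$$

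The same argument applies to the intervals $V+\Theta_k-\Theta_l\subset[z_0-\tau,z_0]$. Hence, for large $n$,

$$\min\{Q_i([z_0-\tau,z_0]),\,Q_i([z_0,z_0+\tau])\}\ge c\mu(R-4)/6. \tag{7.3}$$

On the other hand, every $t\in\Theta_{k+R}-\Theta_k$ is at least $\tau$. Put $K_1=K(1)$ and $K_2=K(K_1)$. Lemma 5.1 yields

$$z(-1)-\tau\ge z(-K_1),\qquad z(-K_1)-\tau\ge z(-K_2).$$

If $z_0\ge z(-K_1)$, the second inequality puts $[z_0-\tau,z_0]$ inside $\langle Z^*\rangle$. Otherwise the first puts $[z_0,z_0+\tau]$ there. By (5.3), $Q_i(\langle Z^*\rangle)\lesssim\mu$, with a constant that does not depend on $R$. This contradicts (7.3) when $R$ is large. The two steps together prove the lemma. □
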